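# Matrices coupled in a chain: spacing functions by counting degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahoux, Mehta and Normand wrote the generating function of the spacing functions of $p$ complex hermitian $n\times n$ matrices coupled in a chain as an $n\times n$ determinant and as a Fredholm determinant. We prove their theorem under its original conditions (non-zero couplings, convergent integrals), quoting from random matrix theory only the Jacobian for the eigenvalues of one matrix. Earlier proofs rest on the Harish-Chandra–Itzykson–Zuber integral. It is replaced here by the remark that a self-adjoint operator which lowers the degree of polynomials is zero.

## 1. Introduction

We start from a single $n\times n$ complex hermitian matrix $A$, with eigenvalues $\mathbf x=(x_1,\dots,x_n)$. A symmetric function $\phi(\mathbf x)$ is the same thing as a function $\phi(A)$ invariant under unitary conjugation. We use one letter for both, and identify a vector with the corresponding diagonal matrix. A symmetric polynomial is a polynomial in the power sums $\operatorname{tr}A^k$, and hence a polynomial of the same degree in the matrix elements.

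The classical change of variables to the eigenvalues [1] reads
$$
\int\phi(A)\,dA=\omega\int\phi(\mathbf x)\,\Delta(\mathbf x)^2\,d\mathbf x,\qquad \Delta(\mathbf x):=\prod_{r<s}(x_s-x_r). \tag{1.1}
$$
Here $dA$ is the Lebesgue measure, $\phi$ is any integrable invariant function, and $\omega>0$ depends only on $n$. From Eq. (1.1) one reaches the determinant for the spacing functions of one matrix in a few lines [2]. We will see that no other result on random matrices is needed for a chain.

Let the elements of $p\ge2$ such matrices have the probability density
$$
\mathcal F\propto\exp\operatorname{tr}\Big[-\tfrac12V_1(A_1)-\sum_{k=2}^{p-1}V_k(A_k)-\tfrac12V_p(A_p)+\sum_{k=1}^{p-1}c_kA_kA_{k+1}\Big]. \tag{1.2}
$$
The $V_k$ are real polynomials of even degree with positive leading coefficients, and the $c_k$ are real and non-zero. The same expression for $p$ real numbers $t=(t_1,\dots,t_p)$ is
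$$
W(t):=\prod_{k=1}^{p-1}\exp\big[-\tfrac12V_k(t_k)-\tfrac12V_{k+1}(t_{k+1})+c_kt_kt_{k+1}\big]. \tag{1.3}
$$
As in [3], the integrals are assumed to converge: the right side of Eq. (1.2) is integrable, and so is $t_1^it_p^jW(t)$ for $0\le i,j<n$. Let $P_i$ and $Q_i$ be the monic polynomials of degree $i$ such that
$$
\int P_i(t_1)\,Q_j(t_p)\,W(t)\,dt=h_i\delta_{ij},\qquad h_i\ne0,\qquad 0\le i,j<n. \tag{1.4}
$$
Their existence will come out of the proof.

Take any Borel sets $I_1,\dots,I_p$, with characteristic functions $\chi_1,\dots,\chi_p$. The spacing function $E(k_1,I_1;\dots;k_p,I_p)$ is the probability that, for every $j$, exactly $k_j$ eigenvalues of $A_j$ lie in $I_j$. These probabilities are collected in a polynomial in $p$ complex variables,
$$
\begin{aligned}
R(z_1,I_1;\dots;z_p,I_p)&:=\sum_{k_1,\dots,k_p}E(k_1,I_1;\dots;k_p,I_p)\prod_{j=1}^p(1+z_j)^{k_j}\\
&=\int\mathcal F\;\prod_{k=1}^p\det\big[1+z_k\chi_k(A_k)\big]\,dA_k .
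\end{aligned} \tag{1.5}
$$
Put $\theta(t):=\prod_{k=1}^p[1+z_k\chi_k(t_k)]$ and
$$
G_{ij}:=\frac1{h_i}\int P_i(t_1)\,Q_j(t_p)\,W(t)\,\theta(t)\,dt, \tag{1.6}
$$
$$
N(x,t_p):=\sum_{i=0}^{n-1}\frac{Q_i(x)}{h_i}\int P_i(t_1)\,W(t)\,[\theta(t)-1]\,dt_1\cdots dt_{p-1}. \tag{1.7}
$$
The theorem of Mahoux, Mehta and Normand [3], which followed the case $p=2$ treated in [4], states that
$$
R(z_1,I_1;\dots;z_p,I_p)=\det[G_{ij}]_{i,j=0,\dots,n-1}=\prod_{l=1}^n(1+\lambda_l)=\det(1+N). \tag{1.8}
$$
The $\lambda_l$ are the eigenvalues of the matrix $[G_{ij}-\delta_{ij}]$. They are also eigenvalues of the integral equation $\int N(x,y)f(y)\,dy=\lambda f(x)$, and they include all its non-zero eigenvalues, with the same multiplicities.

The earlier proofs have two parts. The first finds the joint density of all the $np$ eigenvalues. It uses the Harish-Chandra–Itzykson–Zuber (HCIZ) integral over the unitary group [5,6], whose standard proofs go through invariant differential operators, the heat equation, character expansions or symplectic localization (see [7]). The second part integrates this density, which is a product of $p+1$ determinants. In [3] this is done by successive symmetrizations, the normalization being taken from [8]. Its shortest form is a repeated use of the Andréief, or Cauchy–Binet, identity [9,10,11].

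The second part is already only a few lines long, and we do not claim to shorten it. The difficulty lies in the first part, which [3] and [11] quote, and it is there that we simplify. In section 2 one link of the chain is integrated by comparing leading terms of polynomials and completing a square. No differential equation is solved and no group integral is evaluated. In section 3 we deduce Eq. (1.8) without forming the joint density of the eigenvalues.

The formula for one link, Eq. (2.1), is itself known, being equivalent to the HCIZ formula (see the appendix). Reducing a chain link by link goes back to Mehta [12] and to Chadha, Mahoux and Mehta [13], who relied on the diffusion equation. What we have not seen elsewhere is the proof in section 2. It draws on the familiar principle that a self-adjoint operator which does not raise degrees, such as Mehler's, has orthogonal polynomials as its eigenfunctions (see for example [14]).

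The closest argument we know is that of Eynard and Prats Ferrer [15]. They also compare two gaussian integrals of invariant polynomials degree by degree, but they use loop equations, the triangularization of complex matrices and an analytic continuation. Multiplication by $\Delta$ appears as a unitary map, between other spaces, in Miglioli's interpretation of the HCIZ formula [16].

## 2. The integral over one link

We show that there is a constant $\gamma>0$, depending only on $n$, such that
$$
\Delta(\mathbf y)\int\Phi(A)\,e^{\operatorname{tr}A\mathbf y}\,dA=\gamma\int\Delta(\mathbf x)\,\Phi(\mathbf x)\,e^{\mathbf x\cdot\mathbf y}\,d\mathbf x \tag{2.1}
$$
for every $\mathbf y\in\mathbb R^n$ and every bounded symmetric Borel function $\Phi$ of compact support.

For a real symmetric polynomial $\phi$ set
$$
\begin{aligned}
(S\phi)(B)&:=\alpha\int\phi(A)\,e^{-\operatorname{tr}(A-B/2)^2}\,dA,\\
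(T\phi)(\mathbf y)&:=\frac{\beta}{\Delta(\mathbf y/2)}\int\Delta(\mathbf x)\,\phi(\mathbf x)\,e^{-|\mathbf x-\mathbf y/2|^2}\,d\mathbf x,
\end{aligned} \tag{2.2}
$$
where $B$ is hermitian and the constants $\alpha$, $\beta$ give the two gaussians mass one. Both results are again symmetric polynomials. Indeed, $S\phi$ is a polynomial invariant under unitary conjugation, and the integral in $T\phi$ is an antisymmetric polynomial in $\mathbf y$, hence divisible by $\Delta(\mathbf y)$.

*The operator $S-T$ lowers the degree.* Averaging a polynomial over translations leaves its terms of highest degree unchanged. Apply this to $\phi(A)$ and to $\Delta(\mathbf x)\phi(\mathbf x)$. It shows that $(S\phi)(\mathbf y)$ and $(T\phi)(\mathbf y)$ both equal $\phi(\mathbf y/2)$ plus terms of degree less than that of $\phi$.

*The operator $S-T$ is self-adjoint* for the scalar product
$$
\langle\psi,\phi\rangle:=\int\psi(B)\phi(B)\,e^{-\frac34\operatorname{tr}B^2}dB=\omega\int\psi(\mathbf y)\phi(\mathbf y)\,\Delta(\mathbf y)^2e^{-\frac34|\mathbf y|^2}d\mathbf y, \tag{2.3}
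$$
whose two forms agree by Eq. (1.1). Use the first form for $S$ and the second for $T$. With $m:=n(n-1)/2$, the degree of $\Delta$, this gives
$$
\begin{aligned}
\langle\psi,S\phi\rangle&=\alpha\iint\psi(B)\,\phi(A)\,e^{-\operatorname{tr}(A^2-AB+B^2)}\,dA\,dB,\\
\langle\psi,T\phi\rangle&=2^m\beta\omega\iint(\Delta\psi)(\mathbf y)\,(\Delta\phi)(\mathbf x)\,e^{-(|\mathbf x|^2-\mathbf x\cdot\mathbf y+|\mathbf y|^2)}\,d\mathbf x\,d\mathbf y,
\end{aligned} \tag{2.4}
$$
and both expressions are symmetric in $\phi$ and $\psi$.

On the finite-dimensional space of symmetric polynomials of degree at most $d$, the operator $S-T$ is therefore nilpotent and self-adjoint, so it vanishes. As $d$ is arbitrary, $S=T$. After cancelling $e^{-|\mathbf y|^2/4}$, the equality $(S\phi)(\mathbf y)=(T\phi)(\mathbf y)$ is Eq. (2.1) for $\Phi=\phi\,e^{-|\mathbf x|^2}$, with $\gamma=2^m\beta/\alpha$.

It remains to pass from polynomials to bounded functions $\phi$. Fix $\mathbf y$. For $\Phi=\phi\,e^{-|\mathbf x|^2}$, the difference of the two sides of Eq. (2.1) is $\int\phi\,d\sigma$, where $\sigma$ is a signed measure on $\mathbb R^n$. Since $\phi$ is symmetric, we may average $\sigma$ over the permutations of the coordinates. Then $\sigma$, which annihilates the symmetric polynomials, annihilates all polynomials. The gaussian factor gives $\int e^{a|\mathbf x|}\,d|\sigma|<\infty$ for every $a$. So the Fourier transform of $\sigma$ is entire with vanishing Taylor series, and $\sigma=0$. Taking the bounded function $\phi=\Phi\,e^{|\mathbf x|^2}$ proves Eq. (2.1).

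## 3. The generating function $R(z_1,I_1;\dots;z_p,I_p)$

Let $g_1,\dots,g_p$ be bounded complex Borel functions of compact support on the real line. For the moment let $P_i$ and $Q_i$ be any monic polynomials of degree $i$, so that
$$
\Delta(\mathbf x)=\det[P_j(x_r)]=\det[Q_j(x_r)], \tag{3.1}
$$
with rows $r=1,\dots,n$ and columns $j=0,\dots,n-1$. We compare a chain of matrices with a chain of numbers:
$$
\begin{aligned}
Z&:=\int\prod_{k=1}^{p-1}e^{c_k\operatorname{tr}A_kA_{k+1}}\prod_{k=1}^p\det g_k(A_k)\,dA_k,\\
M_{ij}&:=\int P_i(t_1)\,Q_j(t_p)\prod_{k=1}^{p-1}e^{c_kt_kt_{k+1}}\prod_{k=1}^pg_k(t_k)\,dt_k .
\end{aligned} \tag{3.2}
$$
Integrate both from the last site backwards. That is, put $\Phi_p(A):=\det g_p(A)$ and $q_{p,j}:=g_pQ_j$, and for $k<p$
$$
\begin{aligned}
\Phi_k(B)&:=\det g_k(B)\int e^{c_k\operatorname{tr}AB}\,\Phi_{k+1}(A)\,dA,\\
q_{k,j}(y)&:=g_k(y)\int e^{c_kxy}\,q_{k+1,j}(x)\,dx .
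\end{aligned} \tag{3.3}
$$
Then $Z=\int\Phi_1(A)\,dA$ and $M_{ij}=\int P_i(x)\,q_{1,j}(x)\,dx$. Each $\Phi_k$ is invariant, bounded and of compact support, and
$$
\Delta(\mathbf x)\,\Phi_k(\mathbf x)=\kappa_k\det[q_{k,j}(x_r)],\qquad \kappa_k:=\prod_{l=k}^{p-1}\frac{\gamma}{c_l^{\,m}}. \tag{3.4}
$$
For $k=p$ this follows from Eq. (3.1). To go from $k+1$ to $k$, apply Eq. (2.1) to $\Phi_{k+1}$ at the point $c_k\mathbf y$:
$$
\Delta(\mathbf y)\,\Phi_k(\mathbf y)=\kappa_k\int\det[q_{k+1,j}(x_r)]\prod_{r=1}^ng_k(y_r)\,e^{c_kx_ry_r}\,dx_r=\kappa_k\det[q_{k,j}(y_r)].
$$
The last equality holds because $x_r$ occurs only in row $r$, so that one can integrate row by row.

A single matrix is now left. By Eqs. (1.1), (3.1) and (3.4),
$$
Z=\omega\kappa_1\int\det[P_i(x_r)]\,\det[q_{1,j}(x_r)]\,d\mathbf x=n!\,\omega\kappa_1\det[M_{ij}]. \tag{3.5}
$$
The last step is Andréief's [9]: each term $\operatorname{sgn}(\pi)\prod_rP_{\pi(r)}(x_r)$ of the first determinant, integrated row by row against the second, contributes $\operatorname{sgn}(\pi)\det[M_{\pi(r)j}]=\det[M_{ij}]$.

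Now take $g_k=(1+z_k\chi_k)\,e^{-V_k}$ on $[-L,L]$ and $g_k=0$ elsewhere, with $V_k/2$ in place of $V_k$ for $k=1$ and $k=p$. Let $L\to\infty$. By our integrability assumptions and dominated convergence, Eq. (3.5) holds in the limit. With the polynomials of Eq. (1.4) one then has $M_{ij}=h_iG_{ij}$, which reduces to $h_i\delta_{ij}$ when all the $z_k$ vanish. Hence
$$
R(z_1,I_1;\dots;z_p,I_p)=\frac{Z}{Z|_{z_1=\dots=z_p=0}}=\det[G_{ij}]. \tag{3.6}
$$

The passage to the Fredholm determinant is the usual one for a kernel of finite rank. Let $N$ act on the Borel functions bounded by a multiple of $(1+|x|)^{n-1}$. Its range lies in the span of $Q_0,\dots,Q_{n-1}$, and Eqs. (1.4), (1.6) and (1.7) give
$$
NQ_j=\sum_{i=0}^{n-1}Q_i\,(G_{ij}-\delta_{ij}). \tag{3.7}
$$
So the eigenvalues of $N$ on this span are the $\lambda_l$. An eigenfunction or generalized eigenfunction with a non-zero eigenvalue belongs to the range of $N$, and therefore to this span. Thus $\det(1+N)=\prod_l(1+\lambda_l)=\det[G_{ij}]$, which completes the proof of Eq. (1.8).

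The existence of the polynomials (1.4), which is known (see [17]), also follows from Eq. (3.5), since that equation was proved for arbitrary monic polynomials. Use it for matrices of size $l\le n$, with $P_i=Q_i=x^i$ and all $z_k=0$. Its left side is positive and increases with $L$, so the determinant on the right has a non-zero limit. All the leading principal minors of the moment matrix $[\int t_1^it_p^jW\,dt]$ are therefore non-zero, and Gaussian elimination yields the $P_i$, $Q_i$ and $h_i$.

The condition $c_k\ne0$ is implicit in [3]. If a coupling vanishes, the moment matrix has rank one. Equation (1.4) is then possible only for $n=1$, where $R=G_{00}$ holds by definition.

## Appendix

Although it was not needed above, the HCIZ formula follows from Eq. (2.1). Let
$$
J(A,B):=\int e^{\operatorname{tr}UAU^\dagger B}\,dU,
$$
where $dU$ is the Haar probability measure on the unitary group. Since $\Phi(A)\,dA$ is invariant, the exponential on the left of Eq. (2.1) may be replaced by $J(A,\mathbf y)$. Apply Eq. (1.1) on the left, and average the right side over the permutations of the $x_r$:
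$$
\omega\int\Phi(\mathbf x)\,\Delta(\mathbf x)^2\,\Delta(\mathbf y)\,J(\mathbf x,\mathbf y)\,d\mathbf x=\frac{\gamma}{n!}\int\Phi(\mathbf x)\,\Delta(\mathbf x)\det[e^{x_ry_s}]\,d\mathbf x . \tag{A.1}
$$
The factors multiplying $\Phi$ on the two sides are continuous and symmetric in $\mathbf x$, so they coincide. Therefore
$$
\Delta(\mathbf x)\,\Delta(\mathbf y)\,J(\mathbf x,\mathbf y)=\frac{\gamma}{n!\,\omega}\det[e^{x_ry_s}]. \tag{A.2}
$$
Comparing the coefficients of $y_2y_3^2\cdots y_n^{n-1}$ shows that the constant equals $\prod_{j=0}^{n-1}j!$. Read backwards, the same lines derive Eq. (2.1) from Eq. (A.2). Section 2 thus proves exactly the input that the earlier proofs of Eq. (1.8) quote.
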